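\documentclass[11pt,letterpaper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{corl}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thrm]{Definition}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf Strategic Growth under Precommitment:\\ Exact Thresholds for Small Cycles and Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two agents with recursive utility and decreasing marginal impatience share a concave one-sector technology. Does it matter whether they precommit to consumption or to saving? We answer this for interior equilibria in which consumption varies little. Under commitment to consumption, such equilibria always converge. Under commitment to saving, an explicit inequality on preferences gives convergence for all income shares and technologies when both agents satisfy it. If it is strictly reversed for one agent, then a suitable partner, shares and technology produce chaos. Arbitrarily small cycles of minimal period $p\ge2$ can occur if and only if $p\ge13$. Arbitrarily small chaotic fluctuations can occur if and only if discount factors may exceed $1/3$. Chaos also occurs with identical agents and equal shares.
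\end{abstract}

\section{Introduction}

Alcal\'a, Tohm\'e and Dab\'us (2016) consider two agents who pool their capital, receive fixed shares of output, and become more patient as they consume more. They describe precommitment in two ways. In their Section 2 a strategy is a path of individual capital. In their Section 4 it is a path of consumption, and individual holdings drop out. They solve the second game near a stationary point, find monotone convergence along the stable manifold, and associate oscillations with Markovian play.

The two descriptions are different games. If my partner's consumption is fixed, the whole return on my extra saving is mine. If her saving is fixed, she consumes her share of that return. We ask whether this wedge can keep a fully precommitted economy from settling down, and for exactly which preferences.

The answer uses three numbers attached to an agent at a given level of consumption: the discount factor $\beta$, its semi-elasticity $\delta>0$, and the curvature index $\omega>\delta$ of Alcal\'a et al. Consider interior equilibria whose consumption stays near given levels. Under commitment to consumption they all converge (Theorem \ref{thm:C}). Under commitment to saving they converge, for all shares and technologies, provided both agents satisfy
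\begin{equation}\label{eq:main}
\frac{2\omega}{\delta}>\frac{1+\beta}{1-\beta}
\end{equation}
(Theorem \ref{thm:S}). The bound is exact. Any agent for whom it is strictly reversed can be given a partner, an income share and a technology such that capital, observed at regular intervals, can follow any sequence of finitely many levels in equilibrium (Theorem \ref{thm:sharp}).

There is a similar exact bound for each period. Taken over all preferences, these bounds give two constants: small cycles need at least thirteen periods, and small persistent fluctuations need a discount factor above $1/3$. Neither can be improved (Corollary \ref{cor:13}). For patient agents, identical preferences and equal shares come close to attaining \eqref{eq:main} (Theorem \ref{thm:sym}). All the necessary conditions concern small fluctuations only, and the technologies in the existence results are built for the purpose.

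After a review of earlier work, Section \ref{sec:env} lists the assumptions and Section \ref{sec:strat} defines the two games. Sections \ref{sec:C} and \ref{sec:S} treat them in turn, and Section \ref{sec:end} collects open questions. The longer proofs are in the appendices.

\subsection{Related Literature}

Optimal growth with one recursive agent was studied by Beals and Koopmans (1969) and, under decreasing marginal impatience, by Mantel (1999). In these models capital moves monotonically. For several agents, Lucas and Stokey (1984), Epstein (1987) and Benhabib, Jafarey and Nishimura (1988) examine the stability of efficient allocations. Hirose and Ikeda (2013) give a stability criterion for competitive economies in which impatience may rise or fall with wealth. Our convergence theorems require neither efficiency, nor concave lifetime utility, nor a hyperbolic stationary point, and the neighborhood in which they hold is independent of the technology.

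Among strategic models, Camacho, Saglam and Turan (2013) let discounting depend on capital, and Dockner and Nishimura (2004) obtain oscillations from large knowledge spillovers. Okano (2026) shows that the choice of instrument affects existence and determinacy in linear-quadratic open-loop policy games. The closest precedents for our mechanism are competitive. Drugeon (1998) obtains cycles in a growth model with endogenous discounting, and Chen and Hsu (2007) obtain local indeterminacy by combining decreasing impatience with a consumption externality. The thresholds found here lie beyond the reach of local bifurcation methods, as Section \ref{sec:disc} shows.

The search for exact restrictions follows the literature begun by Boldrin and Montrucchio (1986). Mitra (1996) and Nishimura and Yano (1996) proved that an optimal cycle of period three is possible exactly when the discount factor is below $(3-\sqrt5)/2$. Our restriction runs the other way: the agents must be patient enough.

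Several tools are borrowed. Multiplying a monotone feedback relation by an increment is the Popov--Tsypkin device of absolute stability theory; see Desoer and Vidyasagar (1975). Lemma \ref{lem:sin} is a strict form of the phase condition of Seiler and Carrasco (2021). Continuing symbol sequences from a singular limit is the method of Aubry and Abramovici (1990). The income variable of Section \ref{sec:C} is a discrete version of the one in Weitzman (1976).

\section{The Environment}\label{sec:env}

There are two agents, $i=1,2$, and $j$ denotes the other one. Agent $i$ values a bounded consumption path by $W^i_0$, where $(W^i_t)$ is the bounded solution of
\[
W^i_t=u_i(c^i_t)+\alpha_i(c^i_t)W^i_{t+1}.
\]
Her discount rate is $\rho_i(c)=1/\alpha_i(c)-1$. Aggregate capital starts at $k_0>0$ and obeys
\begin{equation}\label{eq:res}
k_{t+1}=f(k_t)-c^1_t-c^2_t .
\end{equation}
We keep assumptions (U1)--(U4) and (T1)--(T2) of Alcal\'a et al., which amount to the following.
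\begin{itemize}
\item[(U)] $u_i$ and $\alpha_i$ are continuous on $\mathbb R_+$ and $C^2$ on $\mathbb R_{++}$, with positive first and negative second derivatives. Also $u_i(0)=0$, $u_i'(0^+)=\infty$, $u_i'(\infty)=0$, $\alpha_i(0)>0$ and $\sup\alpha_i<1$.
\item[(T)] $f$ is continuous on $\mathbb R_+$ and $C^2$ on $\mathbb R_{++}$, with $f''<0<f'$. Also $f(0)=0$, $f'(0^+)>\max_i1/\alpha_i(0)$ and $f'(\infty)<1$.
\end{itemize}
Feasible paths are therefore bounded.

Fix reference levels $\bar c^1,\bar c^2>0$. We drop the index $i$ when only one agent is involved. With all functions evaluated at $\bar c$, put
\begin{gather*}
\beta=\alpha,\qquad R=1/\beta,\qquad \rho=R-1,\qquad V=\frac{u}{1-\beta},\qquad U=u'+\alpha'V,\\
\delta=\frac{\alpha'}{\alpha},\qquad \omega=\delta-\frac{u''+\alpha''V}{U}.
\end{gather*}
Then $\omega>\delta>0$. Conversely, any numbers with
\begin{equation}\label{eq:jets}
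0<\beta<1,\qquad 0<\delta<1/\bar c,\qquad \omega>\delta
\end{equation}
come from preferences satisfying (U), with $\sup\alpha$ as close to $\beta$ as we wish. To see this, take $u(\bar c)=1$, $u'(\bar c)=1/(2\bar c)$, $\alpha'(\bar c)=\beta\delta$, and negative second derivatives that give $\omega$. Both tangent lines are positive at zero, so these data extend to concave functions with the required boundary behavior.

\section{The Strategy Space}\label{sec:strat}

In the \emph{saving game} $\mathcal S$, the agents have income shares $\theta^1,\theta^2>0$ with sum one. Agent $i$ takes $(k^j_t)_{t\ge1}$ as given and chooses $k^i_t\ge0$ for $t\ge1$, subject to
\[
k_{t+1}=k^1_{t+1}+k^2_{t+1},\qquad c^i_t=\theta^if(k_t)-k^i_{t+1}\ge0 .
\]
In the \emph{consumption game} $\mathcal C$, she takes $(c^j_t)$ as given and chooses $c^i_t\ge0$, subject to \eqref{eq:res} and $k_t\ge0$. These are the programs (SP$_i$) and (SP$'_i$) of Alcal\'a et al.

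\begin{defn}
A Nash equilibrium is \emph{interior} if all these nonnegativity constraints are slack. It is \emph{$\eps$-small} if it is interior and $|c^i_t-\bar c^i|\le\eps$ for both agents and all large $t$. Convergence and periodicity refer to the path $(c^1_t,c^2_t,k_t)$.
\end{defn}

For a positive consumption path define
\[
B_t=\prod_{s=0}^{t-1}\alpha(c_s),\qquad U_t=u'(c_t)+\alpha'(c_t)W_{t+1},\qquad
m_t=\log\frac{U_{t-1}}{\alpha(c_{t-1})U_t}.
\]
Since $\partial W_0/\partial c_t=B_tU_t$, varying capital at a single date shows that an interior equilibrium of $\mathcal S$ satisfies
\begin{equation}\label{eq:euler}
m^i_t=\log\big(\theta^if'(k_t)\big),\qquad t\ge1,\quad i=1,2 .
\end{equation}
In $\mathcal C$ the same equations hold with each $\theta^i$ replaced by one.

We need two descriptions of $m$ near a constant path. For the first, let $F$ be the forward shift on $\ell^\infty(\ZZ)$, so that $(Fx)_t=x_{t+1}$. We identify an absolutely summable series $\sum h_n\zeta^n$ with the operator $\sum h_nF^n$. For the second, fix $\lambda$ with $\max(\beta_1,\beta_2)<\lambda<1$ and write
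\[
a^i_t=c^i_{t+1}-c^i_t,\qquad
z^i_t=c^i_t+\sum_{n\ge0}\beta_i^{n+1}a^i_{t+n},\qquad
D_t^2=\sum_{i}\sum_{n\ge0}\lambda^n(a^i_{t+n})^2 .
\]
Thus $z_t=(1-\beta)\sum_{n\ge0}\beta^nc_{t+n}$ is permanent consumption.

\begin{lemm}\label{lem:lin}
(i) The map $c\mapsto m$ is continuously differentiable near the constant sequence $\bar c$ in $\ell^\infty(\ZZ)$. Its value there is $\log R$ and its derivative is
\[
H(\zeta)=\omega(1-\zeta^{-1})-\delta\,\frac{1-\beta}{1-\beta\zeta}.
\]
(ii) If $|c^i_t-\bar c^i|\le\eps$ for all $i$ and $t$, and $x=\bar c+O(\eps)$, then
\begin{equation}\label{eq:exp}
m_{t+1}+\log\alpha(x)=\omega a_t+\delta(x-z_{t+1})+o(1)\big(D_t+|x-c_t|\big),
\end{equation}
where $o(1)\to0$ as $\eps\to0$, uniformly over dates and paths.
\end{lemm}

The proof is in Appendix \ref{app:A}. The return that an agent requires rises with the growth of her consumption and falls with its permanent level. Let
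\[
P(\psi)=\frac{1-\beta^2}{1-2\beta\cos\psi+\beta^2}=1+2\sum_{n\ge1}\beta^n\cos n\psi ,
\]
which decreases on $[0,\pi]$ from $P(0)=(1+\beta)/(1-\beta)$. Since $2/(1-e^{-\ii\psi})=1-\ii\cot(\psi/2)$, we have for $0<\psi\le\pi$
\begin{equation}\label{eq:Z}
Z(\psi):=\frac{H(e^{\ii\psi})}{1-e^{-\ii\psi}}
=\omega-\frac\delta2P(\psi)+\ii\,\frac\delta2P(\psi)\,\frac{1-\beta}{1+\beta}\cot\frac\psi2 .
\end{equation}
In particular $\im Z>0$ on $(0,\pi)$, $Z(\pi)>0$ and $H(1)<0$. Hence $H_1+H_2$ has no zero on the unit circle. By Wiener's lemma its reciprocal has absolutely summable coefficients, so $H_1+H_2$ is an invertible operator.

\section{Precommitment to Consumption}\label{sec:C}

\begin{thrm}\label{thm:C}
For any preferences and reference levels there is $\eps>0$ such that, for every technology, every $\eps$-small equilibrium of $\mathcal C$ converges.
\end{thrm}

We outline the argument here and complete it in Appendix \ref{app:B}. Define an agent's income as her consumption plus the present value of its future increments:
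\begin{equation}\label{eq:y}
y_t=c_t+g_t,\qquad g_t=\sum_{n\ge0}\frac{a_{t+n}}{f'(k_{t+1})\cdots f'(k_{t+n+1})}.
\end{equation}
Capitalize each income at its owner's discount rates and subtract actual capital:
\begin{equation}\label{eq:LC}
\Lambda_t=\sum_i\int_{\bar c^i}^{y^i_t}\frac{dx}{\rho_i(x)}-k_t .
\end{equation}
Up to a boundary term, this bounded quantity rises whenever consumption moves. The proof uses the fact that both agents discount at the rate that the technology earns. In $\mathcal S$ they do not.

\section{Precommitment to Saving}\label{sec:S}

\subsection{Convergence}

\begin{thrm}\label{thm:S}
Fix preferences and reference levels.
\begin{itemize}
\item[(i)] If $2\omega_i>\delta_iP_i(0)$ for $i=1,2$, there is $\eps>0$ such that, for all shares and technologies, every $\eps$-small equilibrium of $\mathcal S$ converges.
\item[(ii)] If $p\ge2$ and $2\omega_i>\delta_iP_i(2\pi/p)$ for $i=1,2$, there is $\eps>0$ such that, for all shares and technologies, no $\eps$-small equilibrium of $\mathcal S$ has minimal period $p$.
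\end{itemize}
\end{thrm}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\subsection{A Method for Constructing Equilibria}

To prove a converse we start from the paths and fit a technology to them. Suppose there are numbers $Y,A>0$ with
\begin{equation}\label{eq:base}
\bar c^i=\theta^iY,\qquad \theta^i\beta_iA=1,\qquad i=1,2 .
\end{equation}
They will be net output and the marginal product near the fitted paths. Define
\begin{equation}\label{eq:K}
K=H_1H_2(H_1+H_2)^{-1}(A-F)+\kappa,\qquad \kappa=\max_i\delta_i\rho_i .
\end{equation}
The first term maps a small deviation of capital to the deviation of returns that makes the agents accept it. Concavity of $f$ requires returns to be lower whenever capital is higher. The term $\kappa$ reserves some extra curvature, which is needed because lifetime utility need not be concave. It corresponds to the local regularity condition of Alcal\'a et al., applied to the private technology $\theta^if$.

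\begin{defn}
A set $\Sigma$ of sequences on $\ZZ$, all with values in one finite set, is a \emph{template} for $K$ if there is $b>0$ such that, for all $x,x'\in\Sigma$ and $s,t\in\ZZ$,
\[
x_s<x'_t\quad\Longrightarrow\quad (Kx)_s\ge(Kx')_t+b .
\]
\end{defn}

A template for $K$ is also one for positive multiples of $K$ and for operators close to $K$ in norm.

\begin{prop}\label{prp:real}
Assume \eqref{eq:base} and let $\Sigma$ be a template for the operator \eqref{eq:K}. For every $\eps>0$ there are a technology satisfying (T) and numbers $\bar k,\eta>0$ such that, for each $x\in\Sigma$, the game $\mathcal S$ has an interior equilibrium with
\[
|c^i_t-\bar c^i|\le\eps,\qquad |k_t-\bar k-\eta x_t|\le\eps\eta\qquad(t\ge0).
\]
One can require in addition that $k_0=\bar k+\eta x_0$. If $x$ is periodic, one can require instead that the equilibrium have the same minimal period.
\end{prop}

The proof, in Appendix \ref{app:C}, tests each agent's plan against every feasible deviation.

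\subsection{Cycles and Chaos}

\begin{defn}
Given preferences, shares and reference levels admit
\begin{itemize}
\item[(a)] \emph{small $p$-cycles} if, for every $\eps>0$, some technology and initial stock give $\mathcal S$ an $\eps$-small equilibrium of minimal period $p$;
\item[(b)] \emph{small chaos} if, for every $\eps>0$ and every integer $M\ge2$, there are a technology, an initial stock, an integer $p$ and numbers $k_*$ and $h>0$ with the following property. For every sequence $(s_n)_{n\ge1}$ in $\{1,\dots,M\}$, some $\eps$-small equilibrium of $\mathcal S$ has
\[
|k_{np}-k_*-hs_n|\le\eps h\qquad(n\ge1).
\]
\end{itemize}
\end{defn}

In (b) a single economy, from a single initial stock, reproduces every sequence. For $\eps<1/2$ the number of distinguishable equilibrium histories grows exponentially with their length.

\begin{thrm}\label{thm:sharp}
Fix the preferences and reference level of agent 1.
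\begin{itemize}
\item[(i)] If $2\omega_1<\delta_1P_1(0)$, one can choose the shares, and the preferences and reference level of agent 2, so as to admit small chaos.
\item[(ii)] If $p\ge2$ and $2\omega_1<\delta_1P_1(2\pi/p)$, one can choose them so as to admit small $p$-cycles.
\end{itemize}
In both cases one can have $\sup\alpha_2<\beta_1$.
\end{thrm}

\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

\begin{corl}\label{cor:13}
(i) Let $p\ge2$. Some preferences, shares and reference levels admit small $p$-cycles if and only if $p\ge13$.

(ii) Let $0<\bar\alpha<1$. Some preferences with $\sup\alpha_i\le\bar\alpha$ for $i=1,2$ admit small chaos, for some shares and reference levels, if and only if $\bar\alpha>1/3$. If $\beta_1,\beta_2\le1/3$, all sufficiently small equilibria converge.
\end{corl}

\begin{proof}
For $0<\psi<\pi/2$, the Cauchy--Schwarz inequality gives $2\beta\cos\psi+(1-\beta^2)\sin\psi\le1+\beta^2$. This says that $P(\psi)\le1/\sin\psi$, with equality at $\beta=(1-\sin\psi)/\cos\psi$.

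If $p\le12$, then $P(2\pi/p)\le P(\pi/6)\le2<2\omega/\delta$ for every agent, and Theorem \ref{thm:S}(ii) applies. If $p\ge13$, some $\beta$ gives $P(2\pi/p)>2$. By \eqref{eq:jets} we may take $\omega/\delta$ arbitrarily close to one, and Theorem \ref{thm:sharp}(ii) applies. Part (ii) follows in the same way from the first parts of the two theorems, since $P(0)>2$ exactly when $\beta>1/3$.
\end{proof}

The partner in Theorem \ref{thm:sharp} is very impatient and receives most of the output. Chaos does not depend on this asymmetry.

\begin{thrm}\label{thm:sym}
Let the agents have the same preferences and reference level, and let $\theta^1=\theta^2=1/2$. For each $\beta$, small chaos is admitted for all but countably many values of $\omega/\delta$ in the range
\[
2\le\frac\omega\delta<\frac{\beta}{(1-\beta)(2-\beta)} .
\]
\end{thrm}

\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

\subsection{Discussion}\label{sec:disc}

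The range in Theorem \ref{thm:sym} is nonempty for $\beta\ge3/4$. Its upper end falls short of the bound on $\omega/\delta$ in \eqref{eq:main} by $1/2+\beta/(2-\beta)<3/2$. At $\beta=0.96$, for instance, small equilibria converge when $\omega/\delta>24.5$, while identical agents admit small chaos for almost every $\omega/\delta$ between $2$ and $23$.

Linearizing at a stationary point would suggest the wrong constants. Suppose the linearization of \eqref{eq:res} and \eqref{eq:euler} has a nonzero solution proportional to $\zeta^t$, where $\zeta=e^{\ii\psi}$ and $0<\psi<\pi$. Then
\[
\frac{f''}{f'}\Big(\frac1{H_1(\zeta)}+\frac1{H_2(\zeta)}\Big)=f'-\zeta .
\]
The right side has negative imaginary part, so for some agent
\[
\im H(\zeta)=\Big(\omega-\frac{\delta\beta(1-\beta)}{|1-\beta\zeta|^2}\Big)\sin\psi<0 .
\]
Hence $|1-\beta\zeta|^2<\beta(1-\beta)$. This forces $\beta>1/2$ and $\cos\psi>\sqrt2-1/2$, so that $2\pi/\psi>15$. Thus no oscillatory unit root corresponds to the cycles of periods 13, 14 and 15, or to chaos with discount factors between $1/3$ and $1/2$.

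\section{Concluding Remarks}\label{sec:end}

With decreasing marginal impatience, the stability of a precommitment equilibrium depends on what is promised. Promises about consumption exclude small persistent fluctuations in interior equilibria. Promises about saving are guaranteed to exclude them above the threshold \eqref{eq:main}, and there is no such guarantee below it.

We have not treated the cases of equality, or equilibria in which an agent sometimes holds no capital. Nor do we know whether the constants $13$ and $1/3$, or Theorem \ref{thm:C}, remain valid for fluctuations of arbitrary size.

\appendix

\section{The Strategy Space: Proofs}\label{app:A}

\subsection{Proof of Lemma \ref{lem:lin}}

(i) Apply the implicit function theorem in $\ell^\infty(\ZZ)$ to $W=u(c)+\alpha(c)FW$. It shows that $W$ is $C^1$ in $c$, with derivative $U(1-\beta F)^{-1}$ at $\bar c$. Hence $(\log U_t)$ is $C^1$, with derivative
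\[
\delta-\omega+\delta\beta F(1-\beta F)^{-1}=-G,\qquad G:=\omega-\delta(1-\beta F)^{-1}.
\]
The derivative of $m$ is therefore
\begin{equation}\label{eq:HG}
H=(1-F^{-1})G-\delta F^{-1},
\end{equation}
which simplifies to the stated formula.

(ii) Take $t=0$ and put $E(c)=m_1+\log\alpha(z_1)-\omega a_0$. This function vanishes on constant paths, and by (i) its derivative vanishes at $\bar c$. Choose $\lambda_0\in(\beta,\lambda)$. Since $\partial W_s/\partial c_n=(B_n/B_s)U_n$ for $n\ge s$, we have $|\partial E/\partial c_n|\le C\lambda_0^n$ when $\eps$ is small. Each of these partial derivatives tends to zero with $\eps$. Hence $|\partial E/\partial c_n|\le o(1)\lambda^n$, uniformly in $n$. Comparing $c$ with the constant path $c_0$ gives
\[
|E(c)|\le o(1)\sum_n\lambda^n|c_n-c_0|\le o(1)\sum_n\lambda^n|a_n|\le o(1)D_0 .
\]
Finally, $\log\alpha(x)-\log\alpha(z_1)=(\delta+o(1))(x-z_1)$ and $z_1-c_0=O(D_0)$. \qed

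\section{Convergence: Details and Proofs}\label{app:B}

Only \eqref{eq:res} and the Euler equations are used here, so we may discard initial dates. We assume that these equations and the bounds $|c^i_t-\bar c^i|\le\eps$ hold at all the dates considered. Write $\Delta k_t=k_{t+1}-k_t$ and $f'_t=f'(k_t)$. Since $m^i_t=\log R_i+O(\eps)$, we have $f'_t\ge1/\lambda$ for small $\eps$. From \eqref{eq:res},
\begin{equation}\label{eq:dres}
a^1_t+a^2_t=f(k_{t+1})-f(k_t)-\Delta k_{t+1}.
\end{equation}
Solving forward gives $\Delta k_t=O(D_t)$. Also $D_t^2=\sum_i(a^i_t)^2+\lambda D_{t+1}^2$, so $D_{t+1}=O(D_t)$ and
\begin{equation}\label{eq:Dsum}
(1-\lambda)\sum_{s=t}^{T-1}D_s^2\le\sum_{s=t}^{T-1}\sum_i(a^i_s)^2+D_T^2 .
\end{equation}
For each game we find a bounded sequence $\Lambda_t$ and constants $\mu,C>0$ such that
\begin{equation}\label{eq:lyap}
\mu\sum_{s=t}^{T-1}D_s^2\le\Lambda_T-\Lambda_t+CD_T^2\qquad(t<T).
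\end{equation}
The required size of $\eps$ depends only on preferences and reference levels. Section \ref{app:end} derives convergence from \eqref{eq:lyap}.

\subsection{The Consumption Game}

By \eqref{eq:y}, $f'_{t+1}g_t=a_t+g_{t+1}$, and so $y_{t+1}-y_t=(f'_{t+1}-1)g_t$. By concavity and \eqref{eq:dres}, $a^1_t+a^2_t\ge f'_{t+1}\Delta k_t-\Delta k_{t+1}$. Solving this inequality forward gives
\begin{equation}\label{eq:gk}
g^1_t+g^2_t\ge\Delta k_t .
\end{equation}

Fix an agent. Since $f'_t=R+O(\eps)$, we have $g_t=O(D_t)$ and $y_{t+1}=z_{t+1}+o(1)D_t$. The function $m\mapsto1/(e^m-1)$ has derivative $-R/\rho^2$ at $\log R$. So \eqref{eq:exp} gives, for $x$ between $y_t$ and $y_{t+1}$,
\[
\frac1{\rho(x)}-\frac1{f'_{t+1}-1}=\frac R{\rho^2}\big[\omega a_t+\delta(x-y_{t+1})\big]+o(1)D_t .
\]
Integrate, and use $y_{t+1}-y_t=\rho g_t+o(1)D_t$ and $a_t=Rg_t-g_{t+1}+o(1)D_t$. This yields
\begin{align*}
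\int_{y_t}^{y_{t+1}}\frac{dx}{\rho(x)}-g_t
&=\frac R\rho\Big[\omega g_t(Rg_t-g_{t+1})-\frac{\delta\rho}2g_t^2\Big]+o(1)D_t^2\\
&\ge R\Big(\omega-\frac\delta2\Big)g_t^2+\frac{R\omega}{2\rho}(g_t^2-g_{t+1}^2)+o(1)D_t^2 .
\end{align*}
By \eqref{eq:LC} and \eqref{eq:gk}, the sum of the left side over both agents is at most $\Lambda_{t+1}-\Lambda_t$. Now sum over dates, and use $\omega>\delta$, the bound $a_t^2\le C(g_t^2+g_{t+1}^2)$, and \eqref{eq:Dsum}. We obtain \eqref{eq:lyap}.

\subsection{The Saving Game}

With arbitrary fixed positive lower limits of integration, put
\begin{equation}\label{eq:LS}
\Lambda_t=\int^{k_t}f'\log f'-\int^{k_{t+1}}\log f'+\sum_i\int^{c^i_t}\log(\theta^i\alpha_i).
\end{equation}
Multiply \eqref{eq:dres} by $\log f'_{t+1}$. Because $\log f'$ is decreasing,
\[
(a^1_t+a^2_t)\log f'_{t+1}\le\int_{k_t}^{k_{t+1}}f'\log f'-\int_{k_{t+1}}^{k_{t+2}}\log f' .
\]
Together with \eqref{eq:euler} and \eqref{eq:exp}, this gives
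\begin{align*}
\Lambda_{t+1}-\Lambda_t&\ge\sum_i\int_{c^i_t}^{c^i_{t+1}}\big[m^i_{t+1}+\log\alpha_i(x)\big]dx\\
&=\sum_i\Big[\Big(\omega_i-\frac{\delta_i}2\Big)(a^i_t)^2-\delta_i\sum_{n\ge1}\beta_i^na^i_ta^i_{t+n}\Big]+o(1)D_t^2 .
\end{align*}
Sum from $t$ to $T-1$ and use $2a_sa_{s+n}\le a_s^2+a_{s+n}^2$. The bracket for agent $i$ contributes at least
\[
\big(\omega_i-\tfrac12\delta_iP_i(0)\big)\sum_{s=t}^{T-1}(a^i_s)^2-CD_T^2 .
\]
Under the hypothesis of Theorem \ref{thm:S}(i), \eqref{eq:lyap} now follows from \eqref{eq:Dsum}.

If the path has period $p$, sum over one period instead. The left side vanishes. The bracket becomes a circulant quadratic form in $a^i$, with eigenvalues $\omega_i-\frac12\delta_iP_i(2\pi l/p)$ for $0\le l<p$. The mode $l=0$ is absent because $a^i$ has mean zero. Hence
\[
0\ge\sum_i\big(\omega_i-\tfrac12\delta_iP_i(2\pi/p)+o(1)\big)\sum_{t=1}^p(a^i_t)^2 .
\]
Under the hypothesis of Theorem \ref{thm:S}(ii), consumption is then constant. So is capital, since $\Delta k_t=O(D_t)$. This proves Theorem \ref{thm:S}(ii).

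\subsection{End of the Proofs of Theorems \ref{thm:C} and \ref{thm:S}(i)}\label{app:end}

From here on, constants may depend on $f$ and on the path. In $\mathcal C$ we read $\theta^i=1$. By \eqref{eq:lyap}, $\sigma_t:=\sum_{s\ge t}D_s^2$ is finite, so $D_t\to0$ and $\Delta k_t\to0$. The limit points of $k_t$ therefore form a compact interval $J$. It excludes zero, because $f(k_t)\ge c^1_t$.

On the closed convex hull of the path, $1/(\theta^if'(k))=\beta_i+O(\eps)$. So the equation $\theta^i\alpha_i(c_i(k))f'(k)=1$ defines a $C^1$ function $c_i(k)$ there. Taking $x=c_i(k_{t+1})$ in \eqref{eq:exp} gives $c^i_t-c_i(k_{t+1})=O(D_t)$, and hence
\[
c^i_t-c_i(k_t)=O(D_t).
\]
It remains to show that $J$ is a point. Suppose it is not.

By \eqref{eq:res}, $c_1(k)+c_2(k)=f(k)-k$ on $J$. Consider the value of $\Lambda$ on the constant path $(c_1(k),c_2(k),k)$. Its derivative in $k$ is
\[
\frac{c_1'+c_2'}{f'-1}-1\ \text{ in }\mathcal C,\qquad (f'-1-c_1'-c_2')\log f'\ \text{ in }\mathcal S .
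\]
Both vanish on $J$. So this value is a constant $\Lambda^*$ on $J$, and $\Lambda_t\to\Lambda^*$.

If $k_t\in J$, then $\sum_i(c^i_t-c_i(k_t))=-\Delta k_t$. Expand $\Lambda_t$ around the constant path at $k_t$. In $\mathcal S$ the first-order terms of \eqref{eq:LS} cancel. In $\mathcal C$ those of \eqref{eq:LC} add up to $(g^1_t+g^2_t-\Delta k_t)/(f'_t-1)$, which is nonnegative by \eqref{eq:gk}. In both games, therefore, $\Lambda_t\ge\Lambda^*-CD_t^2$.

Letting $T\to\infty$ in \eqref{eq:lyap} gives $\sigma_t\le C'D_t^2$ for some $C'>1$. Thus
\[
\sigma_{t+1}\le(1-1/C')\sigma_t\qquad\text{whenever }k_t\in J .
\]
Since $\Delta k_t=O(\sqrt{\sigma_t})$, the total distance traveled by capital from such a date $t$, up to and including its first exit from $J$, is $O(\sqrt{\sigma_t})$. Choose $t$ large with $k_t$ near the midpoint of $J$. Then capital stays near the midpoint forever, so the endpoints of $J$ are not limit points. This is a contradiction. \qed

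\section{Cycles and Chaos: Details and Proofs}\label{app:C}

\subsection{Proof of Proposition \ref{prp:real}}

We use two small parameters. First $\nu$ is fixed, and then $\eta\to0$. In this proof $o(1)$ refers to the second limit, and is uniform over dates and over $x\in\Sigma$.

\medskip\noindent\emph{Step 1: the technology.}
For each value $a$ taken by the template, let $I_a$ be the closed $b/3$-neighborhood of the convex hull of $\{(Kx)_t:x\in\Sigma,\ x_t=a\}$. These compact intervals are disjoint, and are ordered oppositely to the values $a$. For small $\nu$ the intervals $a-\nu I_a$ are disjoint and ordered like the values $a$. Hence there is a smooth function $\varphi$ on $\mathbb R$ with $\varphi'<0$ and
\begin{equation}\label{eq:phi}
\varphi(a-\nu r)=r\qquad(r\in I_a).
\end{equation}
We also take $\nu|r|\le\min(1,\eps)$ on every $I_a$. Choose $X>\max|a|+2$, and $\varsigma>0$ with $\varphi'<-\varsigma$ on $[-X,X]$. Let $\Phi$ be a primitive of $\varphi(s)-\kappa s$.

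Fix $A_+>\max_i1/(\theta^i\alpha_i(0))$ and $0<\bar k<Y/(A_+-1)$. Note that $A_+>A>1$. Define
\[
f(\bar k+\eta s)=Y+\bar k+A\eta s+A\eta^2\Phi(s),\qquad |s|\le X .
\]
On this interval $f'=A(1+\eta\Phi')$ and $f''<-A(\kappa+\varsigma)$. Put $k^\pm=\bar k\pm(\eta X+\eta^2)$. For small $\eta$ we can extend $f$ to a $C^2$ function on $[k^-,k^+]$ with
\[
f''\le-A(\kappa+\varsigma),\qquad f'(k^-)=A_+,\qquad f'(k^+)=1 .
\]
The choice of $\bar k$ gives $f(k^-)>A_+k^-$. So $f$ extends further to a function on $\mathbb R_+$ satisfying (T).

\medskip\noindent\emph{Step 2: the Euler equations.}
Fix $x\in\Sigma$. We look for $r,\gamma^1,\gamma^2\in\ell^\infty(\ZZ)$ and set
\[
\hat k=x-\nu r,\qquad k=\bar k+\eta\hat k,\qquad c^i=\bar c^i+\eta\gamma^i .
\]
If $\|r-Kx\|_\infty\le b/3$, then $\varphi(\hat k_t)=r_t$ by \eqref{eq:phi}. Equations \eqref{eq:res} and \eqref{eq:euler} become
\begin{align*}
\gamma^1+\gamma^2&=(A-F)\hat k+\eta A\Phi(\hat k),\\
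\eta^{-1}\big[m^i(\bar c^i+\eta\gamma^i)-\log R_i\big]&=\eta^{-1}\log\big(1+\eta(r-\kappa\hat k)\big),\qquad i=1,2 .
\end{align*}
Write this system as
\[
\big(\gamma^1+\gamma^2,\ H_1\gamma^1-r,\ H_2\gamma^2-r\big)=\big((A-F)x,\,-\kappa x,\,-\kappa x\big)+\mathcal N(r,\gamma^1,\gamma^2).
\]
The linear map on the left is invertible, because $H_1+H_2$ is. When $\mathcal N$ is omitted, the solution has $r=Kx$ and is bounded uniformly in $x$. On the ball of radius $b/3$ around that solution, Lemma \ref{lem:lin}(i) bounds both $\mathcal N$ and its Lipschitz constant by $C\nu+o(1)$, with $C$ independent of $\nu$. For small $\nu$, and then small $\eta$, the contraction principle gives a unique solution in the ball.

If $x$ is periodic, uniqueness makes the solution periodic. The minimal periods agree, because $\hat k_t$ determines $x_t$. To obtain $k_0=\bar k+\eta x_0$ instead, solve the same system with $\hat k_0=x_0$ and $\hat k_t=x_t-\nu r_t$ for $t\ne0$. The estimates are unchanged, and \eqref{eq:euler} still holds for $t\ge1$.

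In either case put $k^i_{t+1}=\theta^if(k_t)-c^i_t$. These holdings add up to $k_{t+1}$, and by \eqref{eq:base} they equal $\theta^i\bar k+O(\eta)>0$. It remains to show that each is a best response to the other. Fix an agent and drop her index.

\medskip\noindent\emph{Step 3: large deviations.}
Write $\mathcal A(c,W)=u(c)+\alpha(c)W$, which is concave in $c$ for $W\ge0$. For two bounded consumption paths $c$ and $c^*$, iterating the recursion for utility gives
\begin{equation}\label{eq:id}
W^*_0-W_0=\sum_{t\ge0}B_t\big[\mathcal A(c^*_t,W^*_{t+1})-\mathcal A(c_t,W^*_{t+1})\big].
\end{equation}

Take any feasible deviation, with aggregate capital $\tilde k$ and consumption $\tilde c$. Let $k^*_t$ be the point of $[k^-,k^+]$ nearest to $\tilde k_t$, and let $e_t=\tilde k_t-k^*_t$, so that $e_0=0$. The agent can bring about $k^*$ with holdings $\theta\bar k+O(\eta)$ and consumption $c^*_t=\bar c+O(\eta)$. Moreover
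\[
c^*_t-\tilde c_t=e_{t+1}-\theta\phi_te_t,
\]
where the chord slope $\phi_t$ of $f$ is at most $1$ if $e_t>0$ and at least $A_+$ if $e_t<0$. By \eqref{eq:id} and concavity,
\[
W^*_0-\tilde W_0\ge\sum_t\tilde B_tU^*_t(c^*_t-\tilde c_t)
=\sum_t\tilde B_te_{t+1}\big[U^*_t-\theta\alpha(\tilde c_t)\phi_{t+1}U^*_{t+1}\big].
\]
Here $U^*_t=U+o(1)$ and $\theta\sup\alpha<1<\theta\alpha(0)A_+$, so every term is nonnegative. We may therefore restrict attention to deviations with $\tilde k_t\in[k^-,k^+]$ for all $t$.

\medskip\noindent\emph{Step 4: small deviations.}
Put $\xi=\tilde k-k$ and $d=\tilde W-W$. Use the norm $\|\xi\|^2=\sum_{t\ge0}B_t\xi_t^2$, with $B_t$ taken along the candidate path. Since $\xi_0=0$, we have $\|F\xi\|^2=(R+o(1))\|\xi\|^2$. As $\theta A=R$,
\[
\tilde c_t-c_t=\theta f'(k_t)\xi_t-\xi_{t+1}-\ell_t,\qquad
\tfrac12R(\kappa+\varsigma)\xi_t^2\le\ell_t\le O(\eta)|\xi_t| .
\]
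The upper bound holds because $f'=A+O(\eta)$ except on the two end intervals, which have length $\eta^2$ and lie at distance at least $\eta$ from $k_t$.

The mean value theorem gives $d_t=(U+o(1))(\tilde c_t-c_t)+\alpha(c_t)d_{t+1}$. Hence $d'=d-UR\xi$ satisfies
\[
d'_t=\alpha(c_t)d'_{t+1}+o(1)\big(|\xi_t|+|\xi_{t+1}|\big).
\]
The first term on the right has norm at most $(\sqrt\beta+o(1))\|d'\|$. It follows that $\|d'\|=o(1)\|\xi\|$.

By \eqref{eq:id} and concavity,
\[
d_0\le\sum_tB_t\big[U_t+\alpha'(c_t)d_{t+1}\big](\tilde c_t-c_t).
\]
By \eqref{eq:euler}, the sum $\sum_tB_tU_t(\theta f'(k_t)\xi_t-\xi_{t+1})$ telescopes to zero. Since $R\alpha'(\bar c)=\delta$, we are left with
\[
d_0\le-\tfrac12UR(\kappa+\varsigma)\|\xi\|^2+U\delta\sum_tB_t\xi_{t+1}(R\xi_t-\xi_{t+1})+o(1)\|\xi\|^2 .
\]
The middle sum is at most $\frac R2\|\xi\|^2+(\frac R2-1)\|F\xi\|^2=(\frac12R\rho+o(1))\|\xi\|^2$. As $\kappa\ge\delta\rho$, we conclude that
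\[
d_0\le-\tfrac12UR\big(\varsigma+o(1)\big)\|\xi\|^2\le0
\]
for small $\eta$. \qed

\subsection{Three Lemmas on Templates}

All operators below have real, absolutely summable coefficients.

\begin{lemm}\label{lem:sin}
Let $\psi=2\pi q/p$ with $q$ and $p$ coprime. Suppose $K(e^{\ii\psi})\ne0$ and $|\arg(-K(e^{\ii\psi}))|<\pi/p$. Then some sequence $x_t=\cos(\psi t+\chi)$ takes $p$ distinct values and forms a template for $K$.
\end{lemm}

\begin{proof}
Two of the $p$ numbers $\cos(\psi t+\chi)$ can coincide only if $\chi\in(\pi/p)\ZZ$. Their order is therefore strict, and the same for all $\chi\in(0,\pi/p)$. The sequence $-Kx$ is a positive multiple of the sinusoid with phase $\chi+\arg(-K(e^{\ii\psi}))$. Choose $\chi$ so that both phases lie in $(0,\pi/p)$.
\end{proof}

Call $v$ a \emph{pulse} for $K$ if, for some $N\ge1$, it vanishes outside $\{0,\dots,N-1\}$ and satisfies $v_t>0>(Kv)_t$ on that set.

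\begin{lemm}\label{lem:pulse}
Let $K(\zeta)=b_{-1}\zeta^{-1}+b_0-b_1\zeta-b_2/(1-\beta\zeta)$ with $b_1,b_2\ge0$. If $K(\zeta)$ is real and negative at some $\zeta$ with $\im\zeta>0$ and $|\zeta|<1/\beta$, then $K$ has a pulse.
\end{lemm}

\begin{proof}
Let $y_t=\im\zeta^{t+1}$, so that $y_{-1}=0<y_0$. Let $N$ be the first positive index with $y_N\le0$. Let $v$ agree with $y$ on $\{0,\dots,N-1\}$ and vanish elsewhere. For $0\le t<N$,
\[
(Kv)_t=K(\zeta)y_t+b_1y_N\mathbf 1_{\{t=N-1\}}+b_2\beta^{N-t}\sum_{n\ge0}\beta^ny_{N+n}.
\]
The last sum equals $(y_N-\beta|\zeta|^2y_{N-1})/|1-\beta\zeta|^2$, which is negative. Hence $(Kv)_t<0$.
\end{proof}

\begin{lemm}\label{lem:comb}
Let $v$ be a pulse for $K_0$. Suppose that, for infinitely many $p$, an operator $K_p$ has a template consisting of one $p$-periodic sequence $x^p$ with $p$ distinct values. Suppose also that $\|(K_p-K_0)y\|_\infty\to0$ as $p\to\infty$, uniformly over sequences $y$ supported on $p\ZZ$ with $\|y\|_\infty\le1$. Then for every $M$ there are $p>N$ and $\tau>0$ such that the sequences
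\begin{equation}\label{eq:templ}
x_t=x^p_t+\tau\sum_ns_nv_{t-np},\qquad s\in\{1,\dots,M\}^{\ZZ},
\end{equation}
form a template for $K_p$.
\end{lemm}

\begin{proof}
The sequence $g_t=\sum_ns_nv_{t-np}$ is a sum of $N$ shifts of bounded sequences supported on $p\ZZ$. By the hypothesis and the summability of the coefficients of $K_0$,
\[
(K_pg)_{np+t}=s_n(K_0v)_t+o(1)\qquad(0\le t<N)
\]
as $p\to\infty$, uniformly in $n$ and $s$. Fix $p$ so large that the error is below $\frac13\min_{0\le t<N}|(K_0v)_t|$.

Compare two entries of sequences \eqref{eq:templ}. If their dates are congruent modulo $p$, they can differ only through a symbol $s_n$. The larger symbol then gives the lower value of $K_px$, by a uniform margin. If their dates are not congruent, the required inequality holds for small $\tau$, because $x^p$ is a template with distinct values.
\end{proof}

If the operator \eqref{eq:K} has a template of the form \eqref{eq:templ}, Proposition \ref{prp:real} yields the equilibria in the definition of small chaos for that $M$. Indeed, fix $s_n=1$ for $n\le0$, require $k_0=\bar k+\eta x_0$, and apply the proposition with $\eps\min(1,\tau v_0)$ in place of $\eps$. Then take $k_*=\bar k+\eta x^p_0$ and $h=\eta\tau v_0$.

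The following variant gives every $M$ from a single operator, once that operator has a suitable template with two symbols.

\begin{lemm}\label{lem:many}
Let $K$ have a template consisting of one $p$-periodic sequence $x^p$ with $p$ distinct values. Let $v$ be positive on $\{0,\dots,N-1\}$ and zero elsewhere, with $N<p$, and suppose that
\begin{equation}\label{eq:dom}
-(Kv)_t>\sum_{n\ne0}|(Kv)_{t+np}|\qquad(0\le t<N).
\end{equation}
Then for every $M$ there are a multiple $p'$ of $p$ and $\tau>0$ such that the sequences $x^p_t+\tau\sum_n(M'+s_n)v_{t-np'}$, with $s\in\{1,\dots,M\}^\ZZ$ and a fixed $M'\ge0$, form a template for $K$.
\end{lemm}

\begin{proof}
Let $g_t=\sum_n(M'+s_n)v_{t-np'}$ and fix $0\le t<N$. Write $e_t$ for the right side of \eqref{eq:dom}. At a date $t+lp$ that carries no pulse, $g=0$. There $Kg\ge-(M'+M)e_t$. At a date $t+np'$,
\[
(Kg)_{t+np'}=(M'+s_n)(Kv)_t+o(1)\qquad(p'\to\infty).
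\]
By \eqref{eq:dom} we can fix $M'$ with $(M'+1)|(Kv)_t|>(M'+M)e_t$ for all $0\le t<N$. For large $p'$, a larger value of $g$ then goes with a uniformly lower value of $Kg$ among dates that are congruent modulo $p$. Other pairs of dates are handled by taking $\tau$ small, as before.
\end{proof}

These templates yield the equilibria in the definition of small chaos in the same way, with $p'$ in place of $p$ and $k_*$ increased by $hM'$.

\subsection{Proof of Theorem \ref{thm:sharp}}

Symbols without an index refer to agent 1. For $w>0$ put
\[
H^w=w(1-F^{-1}),\qquad K^w=HH^w(H+H^w)^{-1}.
\]
The inverse exists by \eqref{eq:Z}, because $H(1)\neq0$ and $Z+w$ never vanishes.

\medskip\noindent\emph{The partner.}
Given $w$ and a small $\theta>0$, set $\theta^1=\theta$, $\theta^2=1-\theta$ and
\[
\bar c^2=\frac{1-\theta}{\theta}\,\bar c^1,\qquad \beta_2=\frac{\theta\beta}{1-\theta},\qquad \delta_2=\frac1{2\bar c^2},\qquad \omega_2=w .
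\]
By \eqref{eq:jets} such preferences exist, with $\sup\alpha_2<\beta$. Condition \eqref{eq:base} holds with $Y=\bar c^1/\theta$ and $A=1/(\theta\beta)$. As $\theta\to0$, we have $A\to\infty$ and $\|H_2-H^w\|=\delta_2\to0$. The number $\kappa$ stays bounded, since $\delta_2\rho_2<1/(2\beta\bar c^1)$. Hence $K/A\to K^w$ in operator norm, which is the $\ell^1$ norm of the coefficients. So a template for $K^w$ is a template for $K$ when $\theta$ is small, and the strict inequalities \eqref{eq:dom} also pass from $K^w$ to $K$.

\medskip\noindent\emph{Part (ii).}
Let $\psi=2\pi/p$ and $Z=Z(\psi)$. The hypothesis and \eqref{eq:Z} give $\re Z<0<\im Z$. Choose $1/w$ slightly smaller than $-\re(1/Z)$. Then the argument of $(1/Z+1/w)^{-1}$ lies in $(\pi/2,\pi/2+\psi)$. Now
\[
K^w(e^{\ii\psi})=\frac{1-e^{-\ii\psi}}{1/Z+1/w},\qquad \arg(1-e^{-\ii\psi})=\frac\pi2-\frac\psi2 .
\]
So $|\arg(-K^w(e^{\ii\psi}))|<\pi/p$. Lemma \ref{lem:sin} and Proposition \ref{prp:real} give small $p$-cycles.

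\medskip\noindent\emph{Part (i).}
The hypothesis of (ii) holds for all large $p$. Choose $w=w(p)$ as above. Then $w>|Z|\ge\im Z$, so $w\to\infty$ as $p\to\infty$ by \eqref{eq:Z}.

First, $H$ has a pulse $v$. Its zeros solve $\zeta^2-(1+R-\delta\rho/\omega)\zeta+R=0$. They are nonreal, with modulus $\sqrt R<R$, when $\omega/\delta<(1+\sqrt\beta)^2/(1-\beta)$. Our hypothesis implies this inequality. By the open mapping theorem, $H$ takes negative real values near these zeros, and Lemma \ref{lem:pulse} applies.

Second, we compare $K^w$ with $H$ on sparse sequences. Let $y$ be supported on $p\ZZ$, with $\|y\|_\infty\le1$. Put $\Gamma=H^w-\delta F^{-1}$ and $\varrho=w/(w+\delta)$. Then
\[
\Gamma^{-1}=-\frac1{w+\delta}\sum_{n\ge0}\varrho^nF^{n+1},\qquad
\|(1-F^{-1})\Gamma^{-1}\|\le\frac2{w+\delta}.
\]
By \eqref{eq:HG}, $H+H^w=\big(1+G(1-F^{-1})\Gamma^{-1}\big)\Gamma$. So for large $p$,
\[
\|(H+H^w)^{-1}y\|_\infty\le2\|\Gamma^{-1}y\|_\infty\le\frac{2}{(w+\delta)(1-\varrho^p)}\le\frac2{w+\delta}+\frac2{p\delta},
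\]
where the last step uses $1-\varrho^p\ge p\varrho^p(1-\varrho)$. Since $K^w-H=-H^2(H+H^w)^{-1}$, it follows that $\|(K^w-H)y\|_\infty\to0$ uniformly in $y$.

Apply this estimate to the sequences $\sum_n\pm v_{t-np}$, with arbitrary signs. It gives
\[
\sum_n\big|((K^w-H)v)_{t+np}\big|\to0\qquad(0\le t<N).
\]
The sequence $Hv$ is summable and negative on $\{0,\dots,N-1\}$. So $K^w$ satisfies \eqref{eq:dom} for large $p$. Fix such a $p$, and then fix $\theta$ so small that $K$ inherits both \eqref{eq:dom} and the sinusoidal template. Lemma \ref{lem:many} and Proposition \ref{prp:real} give small chaos. \qed

\subsection{Proof of Theorem \ref{thm:sym}}

Condition \eqref{eq:base} holds with $A=2R$, and \eqref{eq:K} becomes
\[
K(\zeta)=H(\zeta)\Big(R-\frac\zeta2\Big)+\delta\rho
=\omega(1-\zeta^{-1})\Big(R-\frac\zeta2\Big)+\frac{\delta\rho}2-\frac{\delta\rho}{2(1-\beta\zeta)} .
\]
This has the form required in Lemma \ref{lem:pulse}. With $Q(\psi)=(1-\beta)^2+2\beta(1-\cos\psi)$,
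\[
\im K(e^{\ii\psi})=\Big[\omega\Big(R-\frac12\Big)-\frac{\delta(1-\beta)}{2Q(\psi)}\Big]\sin\psi .
\]
The bracket vanishes when $Q(\psi)=Q_0:=\delta\beta(1-\beta)/(\omega(2-\beta))$. Our assumptions give $(1-\beta)^2<Q_0<1$, so this happens at a unique $\psi_0\in(0,\pi)$. At that point
\[
K(e^{\ii\psi_0})=\omega(1-\cos\psi_0)+\frac{\delta\rho}2-\omega\rho\Big(R-\frac12\Big)<\delta\rho-\frac{\omega\rho}2\le0,
\]
because $\omega(1-\cos\psi_0)<\omega Q_0/(2\beta)<\delta\rho/2$. Hence $K$ has a pulse.

For fixed $\beta$, the angle $\psi_0$ is strictly monotone in $\omega/\delta$. So $\psi_0/2\pi$ is irrational for all but countably many values of this ratio. Dirichlet's theorem then gives infinitely many reduced fractions $q/p$ with $|\psi_0-2\pi q/p|<2\pi/p^2$. Along them $\arg(-K(e^{2\pi\ii q/p}))=O(p^{-2})$, so Lemma \ref{lem:sin} applies for large $p$. Lemma \ref{lem:comb}, with $K_p=K_0=K$, and Proposition \ref{prp:real} give small chaos. \qed

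\end{document}
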